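# The best constant in the lower bound on the least singular value of a heavy-tailed random matrix

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $\mathbf X_{pn}$ be a $p\times n$ matrix whose columns are independent copies of an isotropic vector $X_p$. Suppose that $\mathbb P(|(X_p,v)|>t)\le C^{\alpha/2}/t^{2+\alpha}$ for all $t>0$ and unit $v$, where $C\ge1$ and $\alpha\in(0,2]$. Yaskov found the worst-case order, in $y=p/n$, of the gap between 1 and the least singular value of $n^{-1/2}\mathbf X_{pn}^*$. We find the constant.

For real columns, we prove a non-asymptotic bound whose leading constant is attained when first $p\to\infty$ and then $y\to0$. For complex columns, we prove a bound without error terms whose constant is the best possible at each confidence level $1-e^{-\tau p}$. Both follow from inequalities that hold for all isotropic vectors and involve only their one-dimensional marginals.

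**Keywords:** Random matrices; Least singular value; Heavy tails; Best constants.

**AMS MSC 2020:** 60B20; 60E15.

## 1 Introduction

This paper asks how small the least singular value of a random matrix can be when only the tails of the marginals of its columns are known.

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A random vector $X_p$ in $\mathbb F^p$ is isotropic if $\mathbb EX_pX_p^*=I_p$. Let $\mathbf X_{pn}$ have independent columns $X_{p1},\dots,X_{pn}$ distributed as $X_p$. Write $s_p$ for the least singular value and $\lambda_p$ for the least eigenvalue, and put
$$\Lambda_{pn}=s_p(n^{-1/2}\mathbf X_{pn}^*)^2=\lambda_p(n^{-1}\mathbf X_{pn}\mathbf X_{pn}^*).$$

If the entries are i.i.d. and standardized and $p/n\to y\in(0,1)$, then $\Lambda_{pn}\to(1-\sqrt y)^2$ a.s. This is due to Bai and Yin [2] under a fourth moment condition and to Tikhomirov [12] in general. Lower bounds for dependent entries were obtained in [8], [10], [11] and [16]. Suppose that, for some $C\ge1$ and $\alpha\in(0,2]$,
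$$\mathbb P(|(X_p,v)|>t)\le\frac{C^{\alpha/2}}{t^{2+\alpha}}\quad\text{for all }t>0\text{ and all unit }v\in\mathbb F^p.\tag{1.1}$$
For $\mathbb F=\mathbb R$ and $y=p/n$, Yaskov [17] proved that, with probability at least $1-e^{-p}$,
$$\sqrt{\Lambda_{pn}}\ge1-14\begin{cases}K_\alpha(Cy)^{\alpha/(2+\alpha)},&\alpha<2,\\ \sqrt{Cy\log(C/y)},&\alpha=2,\ C/y>e,\end{cases}\tag{1.2}$$
where $K_\alpha=(\alpha(1-\alpha/2))^{-2/(2+\alpha)}$. His Gaussian scale mixtures show that the order in $y$ is correct. His results leave open the constant, and whether a vector with a more complicated dependence can do worse than these mixtures.

The sharp leading constants that we know of require further hypotheses. These include concentration of quadratic forms (Chafaï and Tikhomirov [4], Yaskov [18]) and sub-Gaussian marginals (Webb and Lynch-Davies [15]). Tropp's comparison theorems [13], [14] need four finite moments. None of these hypotheses follows from (1.1).

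We show that Gaussian scale mixtures are extremal under (1.1), to first order as $y\to0$, and we compute the constant. In the real case this concerns the almost sure limit. In the complex case it holds at every confidence level $1-e^{-\tau p}$.

The results are stated in Section 2 and proved in Section 3. Three lemmas are deferred to the Appendix.

## 2 Main results

Below, $n>p\ge1$, and $g$ and $g_{\mathbb C}$ are standard real and complex normal variables. For $x>0$ and $\alpha<2$, set
$$r_\alpha(x)=x^{\alpha/(2+\alpha)},\qquad b_\alpha=(1+2/\alpha)\,\Gamma(1-\alpha/2)^{2/(2+\alpha)}.$$
For $\alpha=2$, write $x_*=e+1/x$ and set
$$r_2(x)=\sqrt{x(\log x_*+\log\log x_*+7)},\qquad b_2=\sqrt2.$$
Thus $r_2(x)\sim\sqrt{x\log(1/x)}$ as $x\to0$. For all $\alpha\in(0,2]$, let
$$a_\alpha=b_\alpha\left(\frac{\Gamma(2+\alpha/2)}{\mathbb E|g|^{2+\alpha}}\right)^{2/(2+\alpha)}.$$
For $\tau>0$, let $h(\tau)>1$ be the solution of $h-1-\log h=\tau$. For example, $h(1)\approx3.15$.

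**Theorem 2.1.** *Let $X_p$ be isotropic and satisfy (1.1), and let $y=p/n$.*

*(a) If $\mathbb F=\mathbb R$ and $t>0$, then, with probability at least $1-e^{-t}$,*
$$\Lambda_{pn}\ge1-(1+5p^{-1/5})\,a_\alpha r_\alpha(Cy)-b_\alpha r_\alpha(Ct/n).$$

*(b) If $\mathbb F=\mathbb R$ or $\mathbb C$ and $\tau>0$, then, with probability at least $1-e^{-\tau p}$,*
$$\Lambda_{pn}\ge1-b_\alpha r_\alpha\big(Ch(\tau)y\big).$$

Take $t=\sqrt n$ in (a). By the Borel–Cantelli lemma, any sequence of real isotropic vectors satisfying (1.1) has
$$\liminf_{n\to\infty}\Lambda_{pn}\ge1-a_\alpha r_\alpha(Cy)\quad\text{a.s. when }p/n\to y\in(0,1).\tag{2.1}$$

We derive Theorem 2.1 from two inequalities that need no tail condition. They use the increasing functions
$$\psi(u)=u\int_0^1\big(1-e^{-u(1-r^2)/2}\big)\,dr,\qquad\varphi(u)=e^{-u}-1+u,\qquad u\ge0.$$
These are chosen so that
$$\mathbb E\psi(ug^2)=\mathbb E\varphi(u|g_{\mathbb C}|^2)=\omega(u):=\frac{u^2}{1+u}.\tag{2.2}$$
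For $\varphi$ this holds because $|g_{\mathbb C}|^2$ is standard exponential. For $\psi$ it is the equality case of Lemma 3.2. For $f\in\{\psi,\varphi\}$, define
$$D_f(y)=\inf_{s>0}\frac1s\Big(y+\sup_v\mathbb Ef\big(s|(X_p,v)|^2\big)\Big),$$
where $v$ runs over the unit vectors of $\mathbb F^p$.

**Theorem 2.2.** *Let $X_p$ be any isotropic vector in $\mathbb R^p$, and let $y=p/n$. Then*
$$\mathbb E\Lambda_{pn}\ge1-(1+5p^{-1/5})D_\psi(y).$$
*Moreover, for each $t>0$, $\Lambda_{pn}\ge\mathbb E\Lambda_{pn}-D_\varphi(t/n)$ with probability at least $1-e^{-t}$.*

**Theorem 2.3.** *Let $X_p$ be any random vector in $\mathbb F^p$. For all $s>0$ and $q\in(0,1)$,*
$$\mathbb E e^{-(1-q)sn\Lambda_{pn}}\le q^{-(p-1)}\Big(q+(1-q)\sup_v\mathbb Ee^{-s|(X_p,v)|^2}\Big)^n.\tag{2.3}$$
*If $X_p$ is isotropic, $y=p/n$ and $\tau>0$, then $\Lambda_{pn}\ge1-D_\varphi(h(\tau)y)$ with probability at least $1-e^{-\tau p}$.*

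For the upper bounds, consider the Gaussian scale mixtures
$$X_p=\sqrt\zeta\,Z_p,\tag{2.4}$$
where $Z_p$ is standard normal in $\mathbb F^p$, and $\zeta\ge0$ is independent of $Z_p$ and has a fixed law with $\mathbb E\zeta=1$. For these vectors $D_f$ does not depend on $p$. Put
$$H(s',s)=-\log\mathbb E\frac{1+s'\zeta}{1+s\zeta},\qquad L(\tau,y)=\sup_{0<s'<s}\frac{H(s',s)-y\log(s/s')-\tau y}{s-s'}.\tag{2.5}$$
When $\mathbb F=\mathbb C$, (2.3) with $q=s'/s$ and Markov's inequality give $\mathbb P(\Lambda_{pn}<L(\tau,p/n))\le e^{-\tau p}$.

The next result says that Theorem 2.2 and (2.3) lose nothing asymptotically for these vectors. It does not require $y$ to be small.

**Theorem 2.4.** *Let (2.4) hold, and let $p/n\to y\in(0,1)$ as $n\to\infty$.*

*(a) If $\mathbb F=\mathbb R$, then $\Lambda_{pn}\to1-D_\psi(y)$ a.s.*

*(b) If $\mathbb F=\mathbb C$, $\tau>0$ and $L(\tau,y)>0$, then $p^{-1}\log\mathbb P(\Lambda_{pn}<L(\tau,y))\to-\tau$.*

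**Proposition 2.5.** *Let $C\ge1$ and $\alpha\in(0,2]$. For each field there is $\zeta$ such that the vectors (2.4) satisfy (1.1) and, as $y\to0$,*
$$D_\psi(y)\sim a_\alpha r_\alpha(Cy)\quad\text{if }\mathbb F=\mathbb R,$$
$$1-L(\tau,y)\sim b_\alpha r_\alpha(Ch(\tau)y)\quad\text{for every }\tau>0\text{ if }\mathbb F=\mathbb C.$$
*Consequently, $a_\alpha$ cannot be decreased in Theorem 2.1(a) or in (2.1). For $\mathbb F=\mathbb C$, there is no $\tau>0$ for which $b_\alpha$ can be decreased in Theorem 2.1(b).*

Taking square roots, the exact coefficient in the almost sure form of (1.2), as $y\to0$, is $a_\alpha/2$. For $\alpha=1$ it is about $1.945$, against $14K_1\approx22.2$. For $\alpha=2$ it is $1/\sqrt3$, against $14$.

We do not determine the best constant for *real* vectors at the level $1-e^{-\tau p}$ with $\tau>0$ fixed. As $y\to0$, our results place the best coefficient of $r_\alpha(Cy)$ between $a_\alpha$ and $b_\alpha h(\tau)^{\alpha/(2+\alpha)}$.

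## 3 Proofs

We write $\beta=\alpha/2$ and
$$\gamma_\psi=\mathbb E|g|^{2+\alpha},\quad\gamma_\varphi=\mathbb E|g_{\mathbb C}|^{2+\alpha}=\Gamma(2+\beta),\quad M_f=C^\beta/\gamma_f,\quad c_\psi=a_\alpha,\quad c_\varphi=b_\alpha.$$
If $\alpha=2$, then $\gamma_\psi=3$, $\gamma_\varphi=2$ and $c_f=2/\sqrt{\gamma_f}$. If $\alpha<2$, put
$$\kappa=\int_0^\infty\frac{\omega'(u)}{u^{1+\beta}}\,du=(1+\beta)\int_0^\infty\frac{u^{-\beta}}{1+u}\,du=\frac{\Gamma(2+\beta)\Gamma(1-\beta)}\beta.$$
Differentiation in $s$ then gives
$$\inf_{s>0}\Big(M_f\kappa s^\beta+\frac ys\Big)=\Big(1+\frac1\beta\Big)\Big(\frac{\beta\kappa}{\gamma_f}\Big)^{1/(1+\beta)}(Cy)^{\beta/(1+\beta)}=c_fr_\alpha(Cy).\tag{3.1}$$
We denote $\sup_v\mathbb Ef(s|(X_p,v)|^2)$ by $\Psi(s)$ when $f=\psi$ and by $\Phi(s)$ when $f=\varphi$.

*Proof of Theorem 2.1.* Combine Theorems 2.2 and 2.3, proved below, with the following estimate from the Appendix.

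**Lemma 3.1.** *If $X_p$ is isotropic and satisfies (1.1), then $D_f(y)\le c_fr_\alpha(Cy)$ for all $y>0$ and $f\in\{\psi,\varphi\}$.*

Part (a) follows from Theorem 2.2, and part (b) from Theorem 2.3. □

*Proof of Theorem 2.2.* We use a lower barrier, as in [3] and [11]. Our barrier has a second-order term; related devices appear in [1], [4] and [15]. We evaluate it at the full matrix and then remove one column at a time, as in the usual derivation of the Marchenko–Pastur equation. The following lemma converts the resulting quadratic forms into one-dimensional marginals.

**Lemma 3.2.** *Let $\chi(w)=w^2-\psi(w^2)$. For all $m\in\mathbb R$ and $Q\ge0$,*
$$\mathbb E\chi(m+\sqrt Q\,g)\le\frac Q{1+Q}+\frac{m^2}{(1+Q)^2},$$
*with equality when $m=0$. Also, $\psi(Nu)\le\max\{N,N^2\}\psi(u)$ for all $N,u\ge0$.*

Fix $s>0$ and put $c=p^{4/5}$. For a symmetric $p\times p$ matrix $B$, let $l(B)$ be the unique $l<\lambda_p(B)$ such that
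$$\operatorname{tr}\big[(B-lI_p)^{-1}+c(B-lI_p)^{-2}\big]=1.$$
It exists because the left-hand side increases continuously from $0$ to $\infty$ on $(-\infty,\lambda_p(B))$. Set
$$R(B)=(B-l(B)I_p)^{-1},\qquad\rho(B)=R(B)+cR(B)^2,$$
so that $\operatorname{tr}\rho(B)=1$. Eigenvalues are monotone in the positive semidefinite order, so $B\preceq A$ implies $l(B)\le l(A)$.

Let $x_k=\sqrt sX_{pk}$ and $A=\sum_{k=1}^nx_kx_k^\top$. Since $\operatorname{tr}R(A)\le1$,
$$\sum_{k=1}^nx_k^\top\rho(A)x_k=\operatorname{tr}\rho(A)A=l(A)+p+c\operatorname{tr}R(A)\le sn\Lambda_{pn}+p+c.\tag{3.2}$$

Fix $k$ and write $x=x_k$, $B=A-xx^\top$, $R=R(B)$ and $Q=x^\top Rx$. Put $\tilde R=(A-l(B)I_p)^{-1}$. The matrices $\tilde R$ and $R(A)$ are functions of $A$, and $l(B)\le l(A)<\lambda_p(A)$. Hence $\rho(A)\succeq\tilde R+c\tilde R^2$. The Sherman–Morrison formula gives $\tilde Rx=Rx/(1+Q)$, and therefore
$$x^\top\rho(A)x\ge\frac Q{1+Q}+\frac{c\,x^\top R^2x}{(1+Q)^2}.\tag{3.3}$$

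We now construct a random direction from $B$, using extra randomness independent of all the columns. Let $e_i$ be orthonormal eigenvectors of $R$, with eigenvalues $R_i$. Given $B$, let $W$ equal $\sqrt{c\operatorname{tr}R^2}\,e_i$ with probability $R_i^2/\operatorname{tr}R^2$. Let $G$ be an independent standard normal vector. Put
$$V=R^{1/2}G+W,\qquad N=\|V\|^2.$$
Write $\mathbb E'$ and $\operatorname{Var}'$ for the mean and variance with respect to $(G,W)$ only.

Given the columns and $W$, the variable $(x,V)$ is normal with mean $(x,W)$ and variance $Q$. Since $\mathbb E'WW^\top=cR^2$, Lemma 3.2 and (3.3) yield
$$x^\top\rho(A)x\ge\mathbb E'\chi((x,V)).\tag{3.4}$$

Next we check that $V$ is nearly a unit vector. We have $\mathbb E'N=\operatorname{tr}\rho(B)=1$. In the decomposition
$$N=G^\top RG+2(R^{1/2}G,W)+c\operatorname{tr}R^2,$$
the first two terms are uncorrelated. Using $c\|R\|^2\le1$, we get
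$$\operatorname{Var}'N=2\operatorname{tr}R^2+4c\operatorname{tr}R^3\le4\|R\|\operatorname{tr}\rho(B)\le4c^{-1/2}.$$
Now $\max\{N,N^2\}=N+(N-1)_++(N-1)_+^2$ and $\mathbb E'(N-1)_+=\mathbb E'|N-1|/2$. Thus
$$\mathbb E'\max\{N,N^2\}\le1+c^{-1/4}+4c^{-1/2}\le1+5p^{-1/5}.$$

The vector $V$ is independent of $X_{pk}$. By isotropy and the last assertion of Lemma 3.2,
$$\mathbb E\chi((x,V))=s-\mathbb E\psi\big(Ns(X_{pk},V/\|V\|)^2\big)\ge s-(1+5p^{-1/5})\Psi(s).$$
Summing over $k$ and using (3.2) and (3.4), we obtain
$$\mathbb E\Lambda_{pn}\ge1-\frac{(1+5p^{-1/5})\Psi(s)+(1+p^{-1/5})y}s.$$
Optimizing over $s$ proves the first assertion.

For the second, we adapt the martingale estimate of [16, Lemma 4.4]. Let $\lambda=n\Lambda_{pn}$. Let $\lambda^{(k)}$ be the least eigenvalue of $\sum_{j\ne k}X_{pj}X_{pj}^\top$, and let $v_k$ be a corresponding unit eigenvector, chosen as a measurable function of this matrix. Then
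$$0\le\lambda-\lambda^{(k)}\le(X_{pk},v_k)^2.$$
Write $\mathbb E_k$ for the expectation given the first $k$ columns, and put $\Delta_k=\mathbb E_k(\lambda-\lambda^{(k)})$. Since $\mathbb E_k\lambda^{(k)}=\mathbb E_{k-1}\lambda^{(k)}$,
$$\lambda-\mathbb E\lambda=\sum_{k=1}^n(\Delta_k-\mathbb E_{k-1}\Delta_k).$$
The function $\varphi$ is convex and increasing, and $X_{pk}$ is independent of the other columns. Hence
$$\mathbb E_{k-1}\varphi(s\Delta_k)\le\mathbb E_{k-1}\varphi(s(X_{pk},v_k)^2)\le\Phi(s).$$
It follows that
$$\mathbb E_{k-1}e^{-s\Delta_k}\le1-s\mathbb E_{k-1}\Delta_k+\Phi(s)\le\exp\{-s\mathbb E_{k-1}\Delta_k+\Phi(s)\}.$$
Iterating gives $\mathbb Ee^{-s(\lambda-\mathbb E\lambda)}\le e^{n\Phi(s)}$. So $\lambda\ge\mathbb E\lambda-(t+n\Phi(s))/s$ with probability at least $1-e^{-t}$. Optimizing over $s$ finishes the proof. □

*Proof of Theorem 2.3.* If $X_p$ is real and $v$ is a complex unit vector, then
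$$|(X_p,v)|^2=(X_p,\operatorname{Re}v)^2+(X_p,\operatorname{Im}v)^2$$
is a convex combination of squares of marginals in real unit directions. By convexity of the exponential, the supremum in (2.3) is the same over real and complex unit vectors. We may therefore assume that $\mathbb F=\mathbb C$.

For a Hermitian matrix $B$, put
$$J(B)=\int e^{-v^*Bv}\,\sigma(dv),$$
where $\sigma$ is the uniform probability measure on the unit sphere of $\mathbb C^p$. Exponential averages over directions are used in the PAC-Bayesian arguments of [9] and [10], and as tilts in [5] and [6]. We will estimate a ratio of two such integrals.

**Lemma 3.3.** *Let $B$ be Hermitian, $x\in\mathbb C^p$ and $q\in(0,1)$. Then*
$$e^{-(1-q)\lambda_p(B)}\le q^{-(p-1)}\frac{J(B)}{J(qB)},\tag{3.5}$$
*and the function $t\mapsto1/J(B+txx^*)$ is convex on $\mathbb R$.*

Let $x_k=\sqrt sX_{pk}$ and $A=\sum_kx_kx_k^*$. Take i.i.d. Bernoulli variables $\varepsilon_k$ with mean $q$, independent of the columns, and put $A_\varepsilon=\sum_k\varepsilon_kx_kx_k^*$. By Lemma 3.3, we can apply Jensen's inequality to each $\varepsilon_k$ in turn. This gives $1/J(qA)\le\mathbb E_\varepsilon[1/J(A_\varepsilon)]$, so that
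$$\mathbb E\frac{J(A)}{J(qA)}\le\mathbb E\frac{J(A)}{J(A_\varepsilon)}=\mathbb E\int\prod_{k:\,\varepsilon_k=0}e^{-|(x_k,v)|^2}\,\frac{e^{-v^*A_\varepsilon v}}{J(A_\varepsilon)}\,\sigma(dv).$$

Condition on $\varepsilon$ and on the columns with $\varepsilon_k=1$. The last fraction is then a fixed probability density with respect to $\sigma$, and the other columns remain independent. The conditional expectation is thus at most $\phi^{\,n-\sum_k\varepsilon_k}$, where $\phi=\sup_v\mathbb Ee^{-s|(X_p,v)|^2}$. Its average over $\varepsilon$ is $(q+(1-q)\phi)^n$. Together with (3.5), this proves (2.3).

If $X_p$ is isotropic, then $\phi=1-s+\Phi(s)$. The right-hand side of (2.3) is then at most
$$q^{-p}\exp\{-n(1-q)(s-\Phi(s))\}.$$
Take $h=h(\tau)$ and $q=1/h$. Markov's inequality gives
$$\mathbb P\Big(\Lambda_{pn}<1-\frac{\Phi(s)+hy}s\Big)\le e^{p\log h-p(h-1)}=e^{-\tau p}.$$
It remains to optimize over $s$. □

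*Proof of Theorem 2.4.* Let $\mu$ be the law of $\zeta$. For a probability measure $\nu$ on $[0,\infty)$ and $s,\ell>0$, put
$$\lambda_\nu(s)=\int\frac z{1+sz}\,\nu(dz)-\frac ys,\qquad I_\nu(\ell)=\int_0^\infty(\lambda_\nu(s)-\ell)_+\,ds.$$

(a) By (2.2), $1-D_\psi(y)=\sup_{s>0}\lambda_\mu(s)$. This number is non-negative because $\lambda_\mu(s)\to0$ as $s\to\infty$. Lemma 3.2 of [17], a consequence of the Marchenko–Pastur theorem, gives
$$\limsup_{n\to\infty}\Lambda_{pn}\le\max\{0,\sup_{s>0}\lambda_\mu(s)\}\quad\text{a.s.}$$
Its proof does not use the tail assumption made in that paper.

For the matching lower bound, apply Theorem 2.2 with $t=\sqrt n$ and the Borel–Cantelli lemma. Here $D_\psi$ is concave, hence continuous at $y$. Also $D_\varphi(0+)=0$, since $\Phi(s)/s\to0$ as $s\to0$ by dominated convergence.

(b) We use a result of Husson and McKenna [6, Theorem 2.19]. Let $\nu$ have finite support in $(0,\infty)$. For each $n$, let $z_1,\dots,z_n$ be non-random points of this support, and suppose that their empirical law tends to $\nu$. If $Z_{pk}$ are independent standard complex normal vectors, then, for every $\ell>0$,
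$$\liminf_{n\to\infty}\frac1n\log\mathbb P\Big(\lambda_p\Big(\frac1n\sum_{k=1}^nz_kZ_{pk}Z_{pk}^*\Big)<\ell\Big)\ge-I_\nu(\ell).\tag{3.6}$$
This is their large deviation lower bound for $\Gamma=-\operatorname{diag}(z_k)$. Their function $H_\rho(w)$ equals $-\lambda_\nu(yw)$. Their complex rate at speed $p$ is the area between the two inverse branches of $H_\rho$, which is $I_\nu(\ell)/y$ for $\ell\le\sup_s\lambda_\nu(s)$.

Put $\ell=L(\tau,y)>0$. We first show that the supremum in (2.5) is attained. Use the coordinates $\theta=s-s'$ and $\varrho=\log(s/s')$. The ratio $(1+s'\zeta)/(1+s\zeta)$ is at least $s'/s$ and at least $1/(1+\theta\zeta)$. By Jensen's inequality,
$$H(s',s)\le\min\{\varrho,\log(1+\theta)\}.\tag{3.7}$$
Wherever the fraction in (2.5) is at least $\ell/2$, we therefore have
$$\ell\theta/2+y\varrho+\tau y\le\min\{\varrho,\log(1+\theta)\}.$$
This confines $(\theta,\varrho)$ to a compact subset of $(0,\infty)^2$.

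Fix a maximizer $(s',s)$ and write $H=H(s',s)$, so that
$$H-y\varrho-\ell\theta=\tau y.\tag{3.8}$$
By (2.3) and Markov's inequality,
$$\mathbb P(\Lambda_{pn}<\ell)\le e^{n\ell\theta+p\varrho-nH}=e^{-\tau p+o(n)}.$$

For the reverse bound, define the probability measure
$$\nu(dz)=e^H\,\frac{1+s'z}{1+sz}\,\mu(dz).$$
The left-hand side of (3.8), viewed as a function of $(s',s)$, is maximal at the chosen point. Setting its two partial derivatives to zero gives $\lambda_\nu(s')=\lambda_\nu(s)=\ell$. The function
$$u^2\lambda_\nu'(u)=y-\int\Big(\frac{uz}{1+uz}\Big)^2\nu(dz)$$
is strictly decreasing. Hence $\lambda_\nu>\ell$ exactly on $(s',s)$. Writing $\mathcal K$ for relative entropy and using (3.8), we get
$$I_\nu(\ell)=\int\log\frac{1+sz}{1+s'z}\,\nu(dz)-y\varrho-\ell\theta=\tau y-\mathcal K(\nu|\mu).\tag{3.9}$$

To apply (3.6), we discretize. For large integers $j$, let $\mu_j$ and $\nu_j$ be the images of $\mu$ and $\nu(\cdot\,|\,[0,j))$ under the rounding map $z\mapsto(\lfloor jz\rfloor+1)/j$. Then $\nu_j$ has finite support in $(0,\infty)$, and $\nu_j\to\nu$ weakly. Relative entropy does not increase under a map, and $\log(d\nu/d\mu)$ is bounded. Therefore
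$$\limsup_{j\to\infty}\mathcal K(\nu_j|\mu_j)\le\mathcal K(\nu|\mu).$$
The integrand defining $I_{\nu_j}(\ell)$ vanishes beyond $1/\ell$ and is at most $1+\int z\,\nu(dz)<\infty$. So $I_{\nu_j}(\ell)\to I_\nu(\ell)$ by dominated convergence.

Rounding up the $n$ copies of $\zeta$ can only increase $\Lambda_{pn}$. Fix a sequence of empirical laws carried by the support of $\nu_j$ and tending to $\nu_j$. By Stirling's formula, the rounded copies have the prescribed empirical law with probability $\exp\{-n\mathcal K(\nu_j|\mu_j)+o(n)\}$. Conditioning on this event and applying (3.6), we obtain
$$\liminf_{n\to\infty}\frac1n\log\mathbb P(\Lambda_{pn}<\ell)\ge-\mathcal K(\nu_j|\mu_j)-I_{\nu_j}(\ell).$$
Let $j\to\infty$. By (3.9), the left-hand side is at least $-\tau y$. □

*Proof of Proposition 2.5.* Let $f=\psi$ if $\mathbb F=\mathbb R$ and $f=\varphi$ if $\mathbb F=\mathbb C$, and write $M=M_f$. We use the Pareto law with an atom at zero from [17, Proposition 2.3], with a different tail constant:
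$$\mathbb P(\zeta>t)=M\max\{t,t_0\}^{-1-\beta},\quad t\ge0,\qquad t_0=\big(M(1+1/\beta)\big)^{1/\beta}.$$
Since $M\ge1/3$ and $(1+1/\beta)^{1+\beta}\ge4$,
$$Mt_0^{-1-\beta}=\big(M(1+1/\beta)^{1+\beta}\big)^{-1/\beta}\le1,$$
so this is a probability law. Its mean is $Mt_0^{-\beta}(1+1/\beta)=1$. Conditioning on $Z_p$ gives $\mathbb P(|(X_p,v)|^2>t)\le M\gamma_ft^{-1-\beta}$, which is (1.1).

By (2.2), $D_f(y)=\inf_{s>0}(d(s)+y/s)$, where
$$d(s)=\mathbb E\frac{s\zeta^2}{1+s\zeta}=Ms^\beta\int_0^\infty\frac{\omega'(u)\,du}{\max\{u,st_0\}^{1+\beta}}.$$
The function $d$ is positive and increasing. As $s\to0$, we have $d(s)\sim M\kappa s^\beta$ if $\beta<1$, and $d(s)\sim2Ms\log(1/s)$ if $\beta=1$. We claim that
$$D_f(y)\sim c_fr_\alpha(Cy),\qquad y\to0.\tag{3.10}$$

The upper bound is Lemma 3.1. For the lower bound, first let $\beta<1$. Values of $s$ bounded away from zero keep $d(s)$ bounded away from zero, so only $s\to0$ matters, and (3.1) applies.

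Now let $\beta=1$ and fix $\epsilon\in(0,1/2)$. If $s>y^{1/2-\epsilon}$, then $d(s)\ge d(y^{1/2-\epsilon})$, which is of larger order than $r_2(Cy)$. If $s\le y^{1/2-\epsilon}$, then
$$d(s)+\frac ys\ge2\sqrt{y\,d(s)/s}\ge(2-o(1))\sqrt{(1-2\epsilon)My\log(1/y)}.$$
Since $2\sqrt M=c_f\sqrt C$, letting $\epsilon\to0$ proves (3.10). This gives the first asymptotic formula.

Let $\mathbb F=\mathbb C$ and $h=h(\tau)$. With $\theta=s-s'$, we have
$$e^{-H(s',s)}=1-\theta(1-d(s)).\tag{3.11}$$
In particular, $H(s',s)\ge\theta(1-d(s))$. Choosing $s'=s/h$ in (2.5) yields $1-L(\tau,y)\le D_\varphi(hy)$. Hence $L(\tau,y)\to1$ as $y\to0$.

For small $y$, let $(s',s)$ be a maximizer in (2.5). By (3.7), $L(\tau,y)\le\log(1+\theta)/\theta$, so $\theta\to0$. Once $\theta\le1/2$, (3.11) gives $H(s',s)\le\theta(1-d(s))+\theta^2$. Also, the inequality $\log(hs'/s)\le hs'/s-1$ is equivalent to $\log(s/s')+\tau\ge h\theta/s$. Therefore
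$$1-L(\tau,y)\ge d(s)+\frac{hy}s-\theta.$$
This forces $d(s)\to0$, so $s\to0$ and $\theta\le s=o(d(s))$. Thus $1-L(\tau,y)\sim D_\varphi(hy)$, and (3.10) gives the second formula.

The optimality of $a_\alpha$ follows from the first formula and Theorem 2.4(a).

Finally, suppose that Theorem 2.1(b) held over $\mathbb C$ for some $\tau$, with $b<b_\alpha$ in place of $b_\alpha$. Take $\tau'<\tau$ close enough to $\tau$, and then $y$ small enough, that
$$0<L(\tau',y)<1-b\,r_\alpha(Ch(\tau)y).$$
Along $p/n\to y$, we would have $\mathbb P(\Lambda_{pn}<L(\tau',y))\le e^{-\tau p}$ for all large $n$. This contradicts Theorem 2.4(b). □

## 4 Appendix

*Proof of Lemma 3.1.* Let $U=|(X_p,v)|^2$ for a unit vector $v$. Then $\mathbb EU=1$ and $\mathbb P(U>t)\le C^\beta t^{-1-\beta}$.

Suppose that $\beta<1$. Integrate (2.2) against $(1+\beta)u^{-2-\beta}\,du$, change variables, and integrate by parts. This gives
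$$\gamma_f\int_0^\infty f'(u)u^{-1-\beta}\,du=\kappa.$$
Since $f'\ge0$,
$$\mathbb Ef(sU)=\int_0^\infty f'(u)\,\mathbb P(sU>u)\,du\le M_f\kappa s^{1+\beta}.$$
The claim now follows from (3.1).

Suppose that $\beta=1$. The definitions of $\psi$ and $\varphi$ give $f(u)\le\min\{u,u^2/\gamma_f\}$. Take $s=\gamma_f/(Cb)$ with $b>0$. If $b\ge1$, then
$$\frac{\mathbb Ef(sU)}s\le\mathbb E\min\Big\{U,\frac{U^2}{Cb}\Big\}=\int_0^{Cb}\frac{2t}{Cb}\,\mathbb P(U>t)\,dt+\int_{Cb}^\infty\mathbb P(U>t)\,dt\le\frac{3+2\log b}b.$$
Here we used $t\le C$ and $\mathbb EU=1$ on $[0,C]$, and the tail bound elsewhere. If $b<1$, the left-hand side is at most $1\le3/b$. With $x=Cy$, we conclude that
$$D_f(y)\le\frac{3+2\log_+b}b+\frac{bx}{\gamma_f}\quad\text{for all }b>0.$$
Put $T=\log x_*+\log\log x_*+7$ and $b=\sqrt{\gamma_fT/x}$. Since $\gamma_f\le3$ and $T\le8\log x_*$,
$$3+2\log_+b\le3+\log24+\log\log x_*+\log x_*\le T.$$
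Hence $D_f(y)\le2\sqrt{xT/\gamma_f}=c_fr_2(x)$. □

*Proof of Lemma 3.2.* We have $\chi(w)=wF(w)$, where
$$F(w)=e^{-w^2/2}\int_0^we^{r^2/2}\,dr$$
is a rescaled Dawson function. It solves $F'=1-wF$ with $F(0)=0$. Integration by parts shows that $\int_0^\infty e^{-t^2/2}\sin(tw)\,dt$ solves the same problem, so it equals $F(w)$. Thus
$$\chi(w)=1-F'(w)=1-\int_0^\infty te^{-t^2/2}\cos(tw)\,dt.$$
Since $\mathbb E\cos(t(m+\sqrt Qg))=e^{-Qt^2/2}\cos(tm)$,
$$\mathbb E\chi(m+\sqrt Qg)=\frac Q{1+Q}+\int_0^\infty te^{-(1+Q)t^2/2}(1-\cos(tm))\,dt.$$
The last integral vanishes when $m=0$. In general it is at most
$$\frac{m^2}2\int_0^\infty t^3e^{-(1+Q)t^2/2}\,dt=\frac{m^2}{(1+Q)^2}.$$
The bound on $\psi(Nu)$ follows from $1-e^{-Na}\le\max\{1,N\}(1-e^{-a})$ for $a\ge0$. □

*Proof of Lemma 3.3.* The case $p=1$ is immediate, so let $p\ge2$. By unitary invariance, we may take $B=\operatorname{diag}(b_1,\dots,b_p)$ with $b_p=\lambda_p(B)$. Under $\sigma$, the vector with coordinates $u_i=|v_i|^2$ is uniform on the simplex. The phases of the $v_i$ are uniform and independent of each other and of this vector. With $\Sigma=\{u\in\mathbb R_+^{p-1}:\sum_iu_i\le1\}$, a change of variables gives
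$$J(qB)=(p-1)!\,e^{-qb_p}q^{-(p-1)}\int_{q\Sigma}\exp\Big\{-\sum_{i<p}(b_i-b_p)u_i\Big\}\,du.$$
The same formula holds for $q=1$. Since $q\Sigma\subseteq\Sigma$, we obtain (3.5).

Let $\langle\cdot\rangle$ denote the average under $e^{-v^*Bv}\sigma(dv)/J(B)$. The second derivative of $1/J(B+txx^*)$ at $t=0$ is
$$\frac{2\langle|(x,v)|^2\rangle^2-\langle|(x,v)|^4\rangle}{J(B)}.$$
As $B$ is arbitrary, it suffices to show that this is non-negative. Let $w_i$ be the squared moduli of the coordinates of $x$. Averaging over the phases gives
$$\langle|(x,v)|^2\rangle=\sum_iw_i\langle u_i\rangle,\qquad\langle|(x,v)|^4\rangle=\sum_iw_i^2\langle u_i^2\rangle+2\sum_{i\ne j}w_iw_j\langle u_iu_j\rangle,$$
where the last sum is over ordered pairs. It is therefore enough to prove that
$$\langle u_iu_j\rangle\le(1+\delta_{ij})\langle u_i\rangle\langle u_j\rangle.\tag{4.1}$$
For $i\ne j$ this is an instance of negative association [7]. The following argument covers both cases.

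Adding a multiple of $I_p$ to $B$ does not change $\langle\cdot\rangle$, so assume that all $b_i>0$. Then $(u_i)$ is distributed as a vector of independent exponential variables $\xi_i$ with rates $b_i$, conditioned on $\sum_i\xi_i=1$. Let $\pi$ be the density of $\sum_i\xi_i$. It is log-concave, being a convolution of log-concave densities.

The density $e_b(u)=be^{-bu}$ on $\mathbb R_+$ satisfies $ue_b=b^{-1}e_b*e_b$ and $u^2e_b=2b^{-2}e_b*e_b*e_b$. Hence, with $(\xi_i')$ an independent copy of $(\xi_i)$,
$$\langle u_i\rangle=\frac{\mathbb E\pi(1-\xi_i)}{b_i\,\pi(1)},\qquad\langle u_iu_j\rangle=(1+\delta_{ij})\frac{\mathbb E\pi(1-\xi_i-\xi_j')}{b_ib_j\,\pi(1)}.$$
Log-concavity gives $\pi(1)\pi(1-a-a')\le\pi(1-a)\pi(1-a')$ for all $a,a'\ge0$. Substituting $a=\xi_i$ and $a'=\xi_j'$ and taking expectations proves (4.1). □
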